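# ON THE NUMBER OF LINEAR FORMS NEEDED TO SOLVE LINEAR COMPLEMENTARITY PROBLEMS AS LINEAR PROGRAMS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

For the matrices studied by Mangasarian and by Cottle and Pang, one linear form turns every feasible linear complementarity problem into a linear program over its own feasible set. This paper asks what forms chosen in advance of the constant vector can do for other matrices. It shows (1) that every P-matrix of order $n$ has a form which succeeds on at least $2n$ of the $2^n$ complementary cones, and that for certain explicit, nonsymmetric positive definite matrices no form succeeds on more; and (2) that for certain symmetric positive definite matrices no form succeeds on more than $2^{O(n^{4/5})}$ cones. A fixed list of forms that handles every constant vector therefore needs at least $2^{n-1}/n$ members for the first family and $2^{n-O(n^{4/5})}$ for the second.

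## 1. INTRODUCTION

A solvable linear complementarity problem can be solved by minimizing a suitable linear form over its feasible set [9]. The difficulty is to name the form before the solution is known. Mangasarian [8] found matrices for which one form is suitable whatever the constant vector may be, and Cottle and Pang [1] explained his examples by means of least elements. They regarded these matrices as exceptions, and remarked that a suitable form is ordinarily not known beforehand.

That remark raises a quantitative question. If one form is not enough for a given matrix, a short list of forms might be. The list could be prepared once, at any cost, and every problem with that matrix would then reduce to a few linear programs. For a P-matrix of order $n$, a list of length $2^n$ always exists, with one form for each complementary basis. But this merely enumerates the possible answers. How much better can linear programming do?

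Our first aim is to answer this for P-matrices. We determine exactly how many complementary bases the best single form can be guaranteed to handle. The number is $2n$. It is attained by the positive definite matrix

$$\begin{pmatrix} 1&t&\cdots&t\\ -t&1&\ddots&\vdots\\ \vdots&\ddots&\ddots&t\\ -t&\cdots&-t&1\end{pmatrix},\qquad t\ge 16n^2, \tag{1.1}$$

and by almost every skew-symmetric matrix after a sufficiently small positive multiple of the identity is added. For these matrices, no list improves on enumeration by more than a factor $2n$.

One might blame this on the lack of symmetry. Our second aim is to show that symmetry does not rescue the approach. For a symmetric positive definite matrix with random eigenvectors and sufficiently separated eigenvalues, with high probability every list must have $2^{n-O(n^{4/5})}$ members.

These results concern forms fixed in advance and minimized over the original feasible set. They do not apply to programs with additional variables, or to forms freely computed from the constant vector. Indeed, positive definite problems can be solved in polynomial time by other means [7].

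Section 2 sets up the counting problem and reviews earlier work. Section 3 treats P-matrices, and Section 4 treats symmetric positive definite matrices.

## 2. BACKGROUND

### 2.1 Notation and preliminaries

The problem $(q,M)$ asks for $x\in R^n$ with

$$x\ge0,\qquad q+Mx\ge0,\qquad x^T(q+Mx)=0.$$

The first two conditions define the feasible set $X(q,M)$. The linear program $(p,q,M)$ minimizes $p^Tx$ over this set. In keeping with [1], we call $p$ *suitable* for $q$ if this program has an optimal solution and every optimal solution solves $(q,M)$.

Throughout, $M$ is a P-matrix, that is, its principal minors are positive. Then $(q,M)$ has exactly one solution for each $q$ [13]. A positive definite matrix, symmetric or not, is a P-matrix. Principal submatrices, Schur complements and inverses of P-matrices are P-matrices, and for each P-matrix there is an $x>0$ with $Mx>0$. (See [2].)

For $\alpha\subseteq\{1,\dots,n\}$, the *complementary cone* $C(\alpha)$ consists of those $q$ whose solution has $x_i=0$ for $i\notin\alpha$ and $(q+Mx)_i=0$ for $i\in\alpha$. These $2^n$ simplicial cones cover $R^n$ and have disjoint interiors.

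Given $p$, let $z(\alpha)=(y,w)$ be the unique solution of

$$w=p-M^Ty,\qquad y_i=0\ \ (i\notin\alpha),\qquad w_i=0\ \ (i\in\alpha). \tag{2.1}$$

The $i$-th *basic variable* of $\alpha$ is $y_i$ if $i\in\alpha$, and $w_i$ otherwise. We say that $p$ *serves* $\alpha$ if all $n$ basic variables of $z(\alpha)$ are positive. Thus the sets served by $p$ are the supports of the nondegenerate solutions of $(p,-M^T)$. A set served by $p$ is also served by all nearby vectors.

**Lemma 2.1.** *If $p$ serves $\alpha$, it is suitable for every $q\in C(\alpha)$. If $p$ is suitable for some $q$ in the interior of $C(\alpha)$, it serves $\alpha$.*

*Proof:* With $(y,w)=z(\alpha)$, every $x$ satisfies

$$p^Tx=-q^Ty+\sum_{i\notin\alpha}w_ix_i+\sum_{i\in\alpha}y_i(q+Mx)_i. \tag{2.2}$$

The $n$ quantities $x_i$ $(i\notin\alpha)$ and $(q+Mx)_i$ $(i\in\alpha)$ are affine coordinates on $R^n$. They are nonnegative on $X(q,M)$, and for $q\in C(\alpha)$ they vanish at the solution. If their coefficients in (2.2) are positive, the solution is the only minimizer.

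If $q$ is interior to $C(\alpha)$, any one of these coordinates can be increased slightly without losing feasibility. The solution is then the only minimizer only if every coefficient is positive. ∎

**Definition 2.2.** Let $h(M)$ be the largest number of sets served by one vector. Let $\tau(M)$ be the least size of a list of vectors that contains a suitable one for every $q\in R^n$.

By Lemma 2.1, a list has this property exactly when every $\alpha$ is served by one of its members. Hence

$$\tau(M)\ge 2^n/h(M). \tag{2.3}$$

A *face* is a partition $\Phi=(A,O,F)$ of $\{1,\dots,n\}$, with empty parts allowed. We call $F$ its *free set*, and say that $\alpha$ lies in $\Phi$ if $A\subseteq\alpha\subseteq A\cup F$. For $F\neq\emptyset$, the corresponding *reduction* of $M$ is the P-matrix

$$M^\Phi=M_{FF}-M_{FA}M_{AA}^{-1}M_{AF}.$$

A reduction of a reduction is a reduction, by the quotient formula [3]. If we set $w_A=0$ and $y_O=0$ in $w=p-M^Ty$ and eliminate $y_A$, we obtain

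$$w_F=p^\Phi-(M^\Phi)^Ty_F,\qquad p^\Phi=p_F-(M_{AA}^{-1}M_{AF})^Tp_A. \tag{2.4}$$

Let $\Sigma(p,\Phi)$ consist of the sets in $\Phi$ whose basic variables with indices in $F$ are positive. These correspond to the nondegenerate solutions of $(p^\Phi,-(M^\Phi)^T)$.

### 2.2 Earlier results

The class $\mathcal C$ of Cottle and Pang, now called the hidden Z-matrices, consists of those $M$ for which $MX=Y$ and $r^TX+s^TY>0$ for some Z-matrices $X,Y$ and some $r,s\ge0$. For P-matrices in this class, the results of [8] and [1] give $\tau(M)=1$. These P-matrices were studied by Pang [12], and geometrically by Morris and Lawrence [10]. See Klaus [6] for their connection with linear programs over combinatorial cubes, and [4] for later matrix theory.

This literature concerns the case in which one form suffices. It is known that some P-matrices of order three have no such form. Direct sums of these give a lower bound of $(4/3)^{\lfloor n/3\rfloor}$, about $1.1^n$, for the largest value of $\tau$. We know of no stronger earlier bound.

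We shall use the following parity theorem.

**Theorem** (Murty [11]). *Let $N$ be a matrix of order $m$ with nonzero principal minors. The number of solutions of $(r,N)$ has the same parity for all $r$ that lie in no subspace spanned by $m-1$ columns of $(I,-N)$.*

Call $p$ *generic* if, for every face with $F\ne\emptyset$, the vector $r=p^\Phi$ meets this condition for $N=-(M^\Phi)^T$. Each map $p\mapsto p^\Phi$ is linear and onto, so generic vectors are dense.

**Corollary 2.3.** *If $p$ is generic and $F\neq\emptyset$, then $|\Sigma(p,\Phi)|$ is even.*

*Proof:* Choose $x>0$ with $M^\Phi x>0$. The problem $(r,-(M^\Phi)^T)$ is infeasible throughout the open half-space $x^Tr<0$. So the parity in Murty's theorem is even. For $r=p^\Phi$, all solutions are nondegenerate. ∎

## 3. THE EXACT BOUND FOR P-MATRICES

We begin with what can always be achieved. The rest of the section shows that nothing more can be promised.

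**Proposition 3.1.** *Every P-matrix of order $n$ has $h(M)\ge2n$. If $n\ge2$, then also $\tau(M)\le2^{n-2}$.*

*Proof:* For $n=1$, any $p>0$ serves both sets. For $n>1$, choose $p_1,\dots,p_{n-1}$ to serve at least $2n-2$ sets for the leading principal submatrix of order $n-1$. For each of these sets, $w_n=p_n-c_\alpha$, where $c_\alpha$ does not depend on $p_n$. Let $c_{\alpha^*}$ be the largest of these numbers, and put $p_n=c_{\alpha^*}+t$. For $t>0$, all these sets are served by $p$.

Let $\beta=\alpha^*\cup\{n\}$. At $t=0$ we have $z(\beta)=z(\alpha^*)$, so the first $n-1$ basic variables of $\beta$ are positive for small $t$. The last is $t\,(M_{\beta\beta}^{-1})_{nn}>0$. Thus $p$ serves at least $2n-1$ sets. A nearby generic vector serves at least $2n$, by Corollary 2.3.

Now let $\Phi$ have free set $\{1,2\}$. Since $h(M^\Phi)=4$, some $p$ has $|\Sigma(p,\Phi)|=4$. Add $t(M^Te_A+e_O)$ to $p$, where $e_A$ and $e_O$ are indicator vectors. For each of the four sets, this raises the basic variables outside $F$ by $t$ and leaves the others unchanged. For large $t$, all four are served. The $2^{n-2}$ faces of this kind contain every $\alpha$. ∎

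**Definition 3.2.** A skew-symmetric matrix $S$ is *admissible* if its principal minors of even order are nonzero. In that case put

$$\Gamma=\Gamma(S)=\frac{\max|\operatorname{Pf}S_{\alpha\alpha}|}{\min|\operatorname{Pf}S_{\alpha\alpha}|}\ge1.$$

Here $\alpha$ ranges over the sets of even size, and Pf is the Pfaffian, whose square is the determinant. The empty Pfaffian is 1.

**Example.** Let $S_{ij}=1$ for all $i<j$. Expansion along the first row writes a principal Pfaffian as an alternating sum of an odd number of smaller ones. By induction they all equal 1, so $\Gamma=1$. In particular, no principal Pfaffian is the zero polynomial, and almost every skew-symmetric matrix is admissible.

In the next two lemmas, $S$ is admissible and

$$M=S+\epsilon I,\qquad 0<\epsilon\le\frac1{16\Gamma^3n^2},\qquad \eta=\frac1{8\Gamma^2n}. \tag{3.1}$$

Distances in this section are measured in the maximum norm.

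Let $\alpha,\beta\in\Sigma(p,\Phi)$ and write $z(\alpha)-z(\beta)=(a,b)$. Since $-M^T=S-\epsilon I$, we have

$$b=Sa-\epsilon a,\qquad a_ib_i\le0\quad(i=1,\dots,n). \tag{3.2}$$

For $i\in F$ the inequality follows from nonnegativity and complementarity. For $i\notin F$ one factor is zero. The first lemma shows that such a difference has one large and one small entry in *every* complementary pair.

**Lemma 3.3.** *Let $(a,b)$ satisfy (3.2) and have norm 1. Let $L_i$ and $\ell_i$ be the larger and the smaller of $|a_i|$ and $|b_i|$. Then*

$$L_i\ge\frac1{2\Gamma}\quad(i=1,\dots,n),\qquad\sum_i\ell_i\le\eta.$$

*Proof:* By skew-symmetry,

$$\sum_iL_i\ell_i=-a^Tb=\epsilon\,a^Ta\le\epsilon n. \tag{3.3}$$

Hence $\sum\ell_i^2\le\epsilon n$, and so $\sum\ell_i\le n\sqrt\epsilon$.

Let $\gamma=\{g_0<\dots<g_{2r}\}$ be a set of odd size. Define $u$ to vanish outside $\gamma$, with $u_{g_j}$ equal to $(-1)^j$ times the Pfaffian on $\gamma\setminus\{g_j\}$. By the expansion formula, $(Su)_i$ is zero for $i\in\gamma$. For $i\notin\gamma$ it is, up to sign, the Pfaffian on $\gamma\cup\{i\}$. Multiplying the equation in (3.2) by $u^T$ gives

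$$\sum_{i\in\gamma}u_ib_i+\sum_{i\notin\gamma}(Su)_ia_i=-\epsilon\,u^Ta.$$

Put $\xi_i=|b_i|$ for $i\in\gamma$ and $\xi_i=|a_i|$ otherwise. It follows that, for every $j$,

$$\xi_j\le\Gamma\Big(\sum_{i\ne j}\xi_i+\epsilon n\Big). \tag{3.4}$$

Take $j$ with $L_j=1$, and let $k\ne j$. Choose $\gamma$ so that $\xi_j=L_j$ and $\xi_i=\ell_i$ for $i\ne j,k$. Include or omit $k$ so as to make $|\gamma|$ odd. Then (3.4) yields

$$\frac1\Gamma\le L_k+n\sqrt\epsilon+n\epsilon\le L_k+\frac1{2\Gamma}.$$

This is the first assertion. Inserting it in (3.3) gives $\sum\ell_i\le2\Gamma\epsilon n\le\eta$. ∎

**Definition 3.4.** Let $\Sigma\subseteq\Sigma(p,\Phi)$. A member $\alpha$ is an *apex* of $\Sigma$ if the following holds for every other $\gamma\in\Sigma$ and every $i\in F$. In the $i$-th pair of $z(\alpha)-z(\gamma)$, the entry belonging to the basic variable of $\alpha$ is positive and is the larger in absolute value.

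**Lemma 3.5.** *Let $\Phi$ have $m\ge2$ free indices. Suppose $|\Sigma(p,\Phi')|\le2m'$ for every face $\Phi'$ with $m'$ free indices, $1\le m'<m$. Then every $\Sigma\subseteq\Sigma(p,\Phi)$ with $|\Sigma|>2m$ has an apex.*

*Proof:* Identify the members of $\Sigma$ with the distinct points $z(\alpha)$, and let $D>0$ be their diameter. For each $i\in F$, both $y_i$ and $w_i$ take positive values on $\Sigma$. Otherwise $\Sigma$ would lie in a face with $m-1$ free indices, contrary to its size.

Of these two variables, call the one with the smaller maximum on $\Sigma$ *weak* and the other *strong*, breaking ties arbitrarily. Apply Lemma 3.3 to the difference of two points where the maxima are attained. It shows that the weak variable is at most $\eta D$ throughout $\Sigma$.

Let $H_i$ be the nonempty set of points of $\Sigma$ where the $i$-th weak variable is positive. The strong variable vanishes on $H_i$. So two points of $H_i$ differ by at most $\eta D$ in both entries of the $i$-th pair, and Lemma 3.3 gives

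$$\operatorname{diam}H_i\le2\Gamma\eta D=\frac{D}{4\Gamma n}. \tag{3.5}$$

Form a graph on $F$ by joining $i$ and $j$ when $H_i\cap H_j\ne\emptyset$. We claim it is connected. If not, write $F=F_1\cup F_2$, with the parts disjoint, nonempty, and joined by no edge. Put $\Sigma_1=\bigcup_{i\in F_1}H_i$ and $\Sigma_2=\Sigma\setminus\Sigma_1$. On $\Sigma_1$, the strong variable is basic for every index in $F_2$. On $\Sigma_2$, the same holds for every index in $F_1$. Thus $\Sigma_k\subseteq\Sigma(p,\Phi_k)$ for a face $\Phi_k$ with free set $F_k$. This gives $|\Sigma|\le2|F_1|+2|F_2|=2m$, a contradiction.

By connectedness and (3.5), the union $H$ of the $H_i$ has diameter at most $D/(4\Gamma)$. Hence $H\ne\Sigma$. At a point outside $H$ every strong variable is basic, so there is exactly one such point, say $\alpha$.

Let $\gamma\in H$. The diameter of $\Sigma$ is attained between $\alpha$ and a point of $H$, so the distance from $\alpha$ to $\gamma$ is at least $3D/4$. By Lemma 3.3, each pair of $z(\alpha)-z(\gamma)$ has an entry of absolute value at least $3D/(8\Gamma)$.

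For $i\in F$, this cannot be the weak entry, whose absolute value is at most $\eta D$. It is therefore the strong entry, which belongs to the basic variable of $\alpha$. The strong variable vanishes on $H_i$, so its value at $\gamma$ is at most $D/(4\Gamma)$. The strong entry is thus at least $-D/(4\Gamma)$, and in view of its size it is positive. So $\alpha$ is an apex. ∎

**Theorem 3.6.** *Let $S$ be an admissible skew-symmetric matrix of order $n$, and let $0<\epsilon\le1/(16\Gamma^3n^2)$. Then $h(S+\epsilon I)=2n$. In particular, the matrix (1.1) has $h=2n$. The minimum of $h$ over the P-matrices of order $n$ is exactly $2n$.*

*Proof:* The matrix $M=S+\epsilon I$ is positive definite. By Proposition 3.1, only the upper bound needs proof, and we may take $p$ generic. We show by induction on $m\ge1$ that $|\Sigma(p,\Phi)|\le2m$ for every face with $m$ free indices. The case $m=1$ is trivial.

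Suppose the bound first fails at $m\ge2$. By Corollary 2.3, $\Sigma=\Sigma(p,\Phi)$ then has at least $2m+2$ members. Lemma 3.5 gives an apex $\alpha$ of $\Sigma$ and an apex $\beta$ of $\Sigma\setminus\{\alpha\}$. Let $\gamma$ be a third member. Let $(a,b)$ and $(a',b')$ be the positive multiples of $z(\alpha)-z(\gamma)$ and $z(\beta)-z(\gamma)$ that have norm 1. By (3.2),

$$\sum_i(a_ib_i'+a_i'b_i)=-2\epsilon\,a^Ta'\le2\epsilon n\le\eta. \tag{3.6}$$

We bound the terms on the left from below, writing $\ell_i$ and $\ell_i'$ as in Lemma 3.3.

- If $i\notin F$, the term is zero.
- If $i\in F$ and $\alpha,\beta$ have the same $i$-th basic variable, each product contains a small entry. The term is at least $-\ell_i-\ell_i'$.
- If their $i$-th basic variables differ, one product consists of two large positive entries and the other of two small entries. The term is at least $1/(4\Gamma^2)-\ell_i$.

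The last case occurs, because $\alpha\ne\beta$. So (3.6) gives

$$\frac1{4\Gamma^2}\le3\eta=\frac3{8\Gamma^2n},$$

which is false for $n\ge2$. This completes the induction.

Finally, (1.1) is $t(S+t^{-1}I)$, with $S$ as in the Example, and positive scaling does not change $h$. ∎

**Corollary 3.7.** *For $n\ge2$, the largest value of $\tau(M)$ over the P-matrices of order $n$ lies between $2^{n-1}/n$ and $2^{n-2}$. The lower bound holds for each matrix in Theorem 3.6.*

*Proof:* Combine (2.3), Proposition 3.1 and Theorem 3.6. ∎

The same bound limits the least-element method of [1], for any change of variables $x=Xv$.

**Corollary 3.8.** *Let $M$ be as in Theorem 3.6, and order $R^n$ by any closed, pointed, convex cone. The vectors $q$ for which the solution of $(q,M)$ is the least element of $X(q,M)$ meet the interiors of at most $2n$ complementary cones.*

*Proof:* Choose $p$ strictly positive on the nonzero vectors of the ordering cone. A least element is the unique minimizer of $p^Tx$. Now apply Lemma 2.1. ∎

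**Remark 1.** Suppose that someone who knows $q$ may send a message of fixed length, from which a form is then selected. For the matrices of Theorem 3.6, the message must have at least $n-\log_2(2n)$ bits. With $n$ bits, it could name a complementary basis that solves the problem.

**Remark 2.** Randomizing the form does not help. Let $q$ fall in the interior of each complementary cone with probability $2^{-n}$. Any form chosen independently of $q$ is suitable with probability at most $h(M)/2^n$.

## 4. SYMMETRIC POSITIVE DEFINITE MATRICES

The proof above used the near orthogonality of $a$ and $Ma$. For symmetric matrices, widely separated eigenvalues provide a substitute. We first show that suitable matrices exist. We then cover the directions of the solutions of $(p,-M)$ by a few small sets, and finally count the solutions.

In this section $n$ is sufficiently large, norms are Euclidean, and the constants implied by $O(\cdot)$ are absolute. We write $\hat x=x/\|x\|$, and $P_U$ for the orthogonal projection onto $U$. The space of vectors supported on an index set $T$ is $R^T$. Put

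$$\omega=e^{-n^2}.$$

The tolerances $\delta,\sigma,\theta$ used below are all at least $e^{-O(n)}$, and hence much larger than $\omega$. We use the standard fact that the unit ball of $R^d$ can be covered by $(3/r)^d$ balls of radius $r\le1$.

**Definition 4.1.** Let $N$ be symmetric positive definite of order $m\le n$, with eigenvalues $d_1>\dots>d_m$. Let $U_k$ be the span of its first $k$ eigenvectors, $0\le k\le m$. We call $N$ *graded* if both of the following hold.

(i) $d_{k+1}<\omega^2d_k$ for $1\le k<m$.

(ii) Let $U$ be one of the spaces $U_k$ or $U_k^\perp$, and let $|T|\le\dim U$. Every subspace of $R^T$ of dimension $s\ge1$ contains a unit vector $x$ with

$$\|P_Ux\|>n^{-2}\exp\Big(-\frac{4n}{s(s+\dim U-|T|)}\Big).$$

Let $\mathcal G$ be the class of symmetric positive definite matrices of order at most $n$ all of whose reductions are graded.

The class $\mathcal G$ is closed under reduction. It is also closed under inversion: the inverse of a graded matrix is graded, and the reduction of $N^{-1}$ for $(A,O,F)$ is the inverse of the reduction of $N$ for $(O,A,F)$.

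Condition (ii) is of a familiar kind. For $s=1$ it says that a subspace stays away from sparse vectors, as in Kashin's work [5]. For larger $s$ it limits the number of small singular values, as in Szarek's [14]. We prove the crude version needed here.

**Proposition 4.2.** *Let $Q$ be a uniformly distributed orthogonal matrix of order $n$. With probability at least $1-2^{-n}$, the matrix*

$$M=Q\operatorname{diag}(\epsilon,\epsilon^2,\dots,\epsilon^n)\,Q^T \tag{4.1}$$

*belongs to $\mathcal G$ for all sufficiently small $\epsilon>0$.*

*Proof:* Almost surely all minors of $Q$ are nonzero. Fix a face $(A,O,F)$ and put $r=|A|$. For $B\subseteq F$ with $|B|=k$, define

$$\pi_B=\det Q_{A\cup B,\{1,\dots,r+k\}}\big/\det Q_{A,\{1,\dots,r\}},$$

listing the rows in $A$ first. These numbers are Plücker coordinates of the $k$-dimensional space

$$V_k=\{u_F:\ u\text{ is in the span of the first }r+k\text{ columns of }Q,\ u_A=0\}.$$

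Schur's determinantal formula and the Cauchy–Binet formula give, as $\epsilon\to0$,

$$\epsilon^{-((r+1)+\dots+(r+k))}\det(M^\Phi)_{BB'}\longrightarrow\pi_B\pi_{B'}.$$

Thus the rescaled $k$-th compound of $M^\Phi$ tends to $\pi\pi^T$. The largest eigenvalue of the compound is $d_1\cdots d_k$, and its eigenvector is the Plücker vector of $U_k$. Hence $d_k/\epsilon^{r+k}$ has a positive limit, and $U_k\to V_k$. This gives (i) for small $\epsilon$.

Condition (ii) is a finite set of strict inequalities on singular values, so it suffices to verify it for $V_k$ and $V_k^\perp$. Each of these is uniformly distributed, because the law of $Q$ is invariant under orthogonal transformations of the coordinates in $F$.

So let $U$ be a uniformly distributed subspace of dimension $a$. Fix $T$ with $|T|=b\le a$, and fix $1\le s\le b$. Put $t=\exp(-4n/(s(s+a-b)))$. Represent $U$ as the row space of a standard Gaussian matrix $G$ with $a$ rows. The Frobenius norm of $G$ is independent of $U$, and it is at most $2n$ with probability at least $3/4$.

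Suppose this norm bound holds and (ii) fails on a subspace $E$. Choose a minor of largest absolute value in a basis matrix of $E$. By Cramer's rule, $E$ then has a basis that equals the identity on some $s$ coordinates and has all entries at most 1 in absolute value. Each vector $x$ of this basis satisfies

$$\|Gx\|\le2n\|P_Ux\|\le2n\cdot n^{-2}t\cdot\sqrt n\le t.$$

Thus $s$ of the columns of $G$ indexed by $T$ lie within $t$ of the span of the other $b-s$.

For a given choice of columns, condition on the other $b-s$. The $s$ distances are then the lengths of independent standard Gaussian vectors of dimension $s+a-b$. All are at most $t$ with probability at most $t^{s(s+a-b)}=e^{-4n}$. Therefore (ii) fails for the given $U,T,s$ with probability at most $\frac43 2^ne^{-4n}$.

There are at most $3^n\cdot2(n+1)\cdot2^n\cdot n$ choices of face, space, $T$ and $s$. Since $12e^{-4}<1/4$, the total failure probability is below $2^{-n}$ for large $n$. ∎

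For an integer $J\ge1$, put

$$\delta_J=n^{-4}e^{-4n/J}.$$

Call a nonzero vector $x\ge0$ *$J$-thin* if at most $J$ coordinates of $\hat x$ exceed $\delta_J$. We shall use two simple observations about a family of nonnegative unit vectors of dimension at most $n$.

(A) If the family has diameter at most $\delta_J$ and some member is not $J$-thin, then there are $J$ coordinates in which all members are positive.

(B) If all members lie within $24n^{-3/2}$ of one member, then there is a coordinate in which all are positive.

Observation (B) holds because that member has a coordinate of size at least $n^{-1/2}$.

**Lemma 4.3.** *Let $U$ be one of the spaces in (ii) for a graded matrix, with $\dim U\ge3J$. If $x$ and $x'$ are $J$-thin and $\|P_U(x-x')\|\le\omega(\|x\|+\|x'\|)$, then $\|\hat x-\hat x'\|\le12n^{-3/2}$.*

*Proof:* We may assume $1=\|x\|\ge\|x'\|$. Let $T$ be the set of coordinates where $\hat x$ or $\hat x'$ exceeds $\delta_J$, so that $|T|\le2J$. Write $x-x'=g+g'$, with $g$ supported on $T$ and $g'$ off $T$. Then $\|g'\|\le2\sqrt n\,\delta_J$. Condition (ii) with $s=1$ gives

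$$n^2\delta_J\|g\|\le\|P_Ug\|\le2\omega+\|g'\|\le4\sqrt n\,\delta_J.$$

Hence $\|x-x'\|\le6n^{-3/2}$. Normalizing $x'$ at most doubles the distance. ∎

From now on, a *solution* means a solution of $(p,-N)$, written as a pair:

$$w+Ny=p,\qquad y\ge0,\qquad w\ge0,\qquad y^Tw=0.$$

At most one solution has $y=0$, and at most one has $w=0$. The others are called *proper*.

Let $N$ be graded and write $\Pi_k=P_{U_k}$. For a proper solution put $\rho=\|w\|/\|y\|$, and define its *level* to be the least index $k$ minimizing $|\log(d_k/\rho)|$. By (i), $d_j\ge\rho/\omega$ for $j<k$ and $d_j\le\omega\rho$ for $j>k$. Consequently

$$\|\Pi_{k-1}(y-N^{-1}p)\|\le\omega\|y\|,\qquad\|(I-\Pi_k)(w-p)\|\le\omega\|w\|. \tag{4.2}$$

**Lemma 4.4.** *Let $N$ be graded, and let $J,s\ge1$ be integers. For every $p$, the proper solutions can be divided into at most*

$$K=\exp O\big(n/s^2+sn/J+s\log n\big)$$

*cells so that, in each cell, either the vectors $\hat y$ or the vectors $\hat w$ have diameter at most $\delta_J$.*

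*Proof:* Put

$$\delta=\delta_J,\qquad\sigma=n^{-2}e^{-4n/s^2},\qquad\theta=\frac{(\delta\sigma)^2}{1296\,n}.$$

Consider the solutions of level $k$. By (4.2), $\Pi_k\hat y$ lies within $\omega$ of the span of $\Pi_{k-1}N^{-1}p$ and the $k$-th eigenvector. Likewise $(I-\Pi_k)\hat w$ lies within $\omega$ of the span of $(I-\Pi_k)p$. Cover the unit balls of these two spaces by balls of radius $\theta$. This divides the proper solutions into at most $n(3/\theta)^3$ classes, each of a single level $k$, within which

$$\|\Pi_k(\hat y-\hat y')\|\le4\theta,\qquad\|(I-\Pi_k)(\hat w-\hat w')\|\le4\theta.$$

By complementarity, two members of a class satisfy

$$\hat y^T\hat w'+\hat y'^T\hat w=-(\hat y-\hat y')^T(\hat w-\hat w')\le16\theta. \tag{4.3}$$

Fix a class. Let $T_0$ be the set of $i$ for which some member has $\hat y_i>4\sqrt\theta$. By (4.3), every member has $\hat w_i\le4\sqrt\theta$ for $i\in T_0$.

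If $|T_0|\le k$, let $x$ stand for $\hat y$, and take $T=T_0$ and $U=U_k$. Otherwise let $x$ stand for $\hat w$, take $T$ to be the complement of $T_0$, and take $U=U_k^\perp$. In both cases

$$|T|\le\dim U,\qquad0\le x_i\le4\sqrt\theta\quad(i\notin T),\qquad\|P_U(x-x')\|\le4\theta.$$

Consider the restriction of $P_U$ to $R^T$. Let $E$ be the span of its right singular vectors with singular values at most $\sigma$. By (ii), $\dim E<s$. Divide the class into at most $(9/\delta)^s$ cells in which the vectors $P_Ex$ have diameter at most $2\delta/3$.

Let $x,x'$ belong to one cell. The part of $x-x'$ off $T$ has norm at most $4\sqrt{n\theta}$. Its part $g$ on $T$ therefore has $\|P_Ug\|\le8\sqrt{n\theta}$. So the component of $g$ orthogonal to $E$ has norm at most $8\sqrt{n\theta}/\sigma$. Altogether,

$$\|x-x'\|\le\frac{2\delta}3+\frac{12\sqrt{n\theta}}{\sigma}=\delta.\qquad∎$$

Lemma 4.4 controls only one of the two directions in each cell. The next lemma controls both.

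**Lemma 4.5.** *Let $N\in\mathcal G$ have order $m\ge n^{4/5}$, and put $\delta_*=\delta_{\lfloor m/7\rfloor}$. For every $p$, the directions $\hat y$ of the solutions with $y\ne0$ can be covered by*

$$\exp O\big(nm^{-1/4}+n^{3/4}\log n\big) \tag{4.4}$$

*sets of diameter at most $\delta_*$. The same holds for the directions $\hat w$.*

*Proof:* Fix $J=\lceil m^{3/4}\rceil$ and $s=\lceil m^{1/4}\rceil$. Then $\delta_J\le\delta_*$, and the number $K$ in Lemma 4.4 satisfies $\log K=O(nm^{-1/2})$.

Let $c(l)$ be the largest number of sets of diameter at most $\delta_*$ needed to cover the directions $\hat y$, over all matrices in $\mathcal G$ of order at most $l$ and all $p$. Put $c(l)=0$ for $l\le0$. Take a matrix in $\mathcal G$ of order $l\le m$.

Suppose that a family of its solutions has $w_i>0$ in $j$ common coordinates. Then $y_i=0$ in those coordinates. Deleting them gives solutions for a principal submatrix, and preserves distances between the directions $\hat y$. Such a family therefore needs at most $c(l-j)$ sets.

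The solution with $w=0$, if present, needs one set. We divide the proper solutions into three groups.

*Group 1: the level exceeds $l-3J$.* By (4.2), at each such level $k$ the vector $\hat y$ lies within $\omega$ of the space spanned by $U_{k-1}^\perp$ and $N^{-1}p$. This space has dimension at most $3J+1$. Covering its unit ball by balls of radius $\delta_*/4$ shows that $n(12/\delta_*)^{3J+1}$ sets suffice for the group.

*Group 2: the level is at most $l-3J$ and $w$ is $J$-thin.* By (4.2), any two of these vectors $w$ satisfy the hypothesis of Lemma 4.3 with $U=U_{l-3J}^\perp$. By (B), they have a common positive coordinate. So $c(l-1)$ sets suffice.

*Group 3: the remaining proper solutions.* Here $w$ is not $J$-thin. Divide the group into the cells of Lemma 4.4. A cell in which the $\hat y$ have small diameter needs one set. A cell in which the $\hat w$ have small diameter needs at most $c(l-J)$, by (A).

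With $B=1+K+n(12/\delta_*)^{3J+1}$, we have shown

$$c(l)\le c(l-1)+K\,c(l-J)+B.$$

Since $c$ is nondecreasing, summation gives $c(l)\le nK\,c(l-J)+nB$. Hence

$$c(m)\le nB\,(nK)^{\lceil m/J\rceil}.$$

Now $\lceil m/J\rceil\log(nK)=O(nm^{-1/4})$. Also $\log(1/\delta_*)=O(n/m+\log n)$, so $\log B=O(nm^{-1/4}+n^{3/4}\log n)$. This proves (4.4).

For the directions $\hat w$, apply the result to $y+N^{-1}w=N^{-1}p$. ∎

**Theorem 4.6.** *There is an absolute constant $C$ such that, for all sufficiently large $n$, every $M\in\mathcal G$ of order $n$ satisfies*

$$h(M)\le2^{Cn^{4/5}},\qquad\tau(M)\ge2^{\,n-Cn^{4/5}}.$$

*In particular, with probability at least $1-2^{-n}$, the symmetric positive definite matrix (4.1) satisfies these bounds for all sufficiently small $\epsilon>0$.*

*Proof:* Let $f(m)$ be the largest number of solutions, over all $N\in\mathcal G$ of order at most $m$ and all $p$. Then $f$ is nondecreasing and $f(m)\le2^m$. By (2.4), for a matrix of order $m$, a family of solutions with $j<m$ common positive variables has at most $f(m-j)$ members.

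Take $N\in\mathcal G$ of order $m\ge n^{4/5}$, and put $J=\lfloor m/7\rfloor$. Denote the bound (4.4) by $E_m$. Divide the proper solutions into at most $E_m^2$ families in which both the $\hat y$ and the $\hat w$ have diameter at most $\delta_J$. If a family contains a solution with $y$ or $w$ not $J$-thin, then by (A) it has at most $f(m-J)$ members.

It remains to count the proper solutions in which both vectors are $J$-thin. Take two of them, and put $k=\lfloor m/2\rfloor$. Since $w-w'=-N(y-y')$,

$$\|\Pi_k(y-y')\|\le\frac{\|w\|+\|w'\|}{d_k},\qquad\|(I-\Pi_k)(w-w')\|\le d_{k+1}(\|y\|+\|y'\|).$$

It follows from (i) that

$$\frac{\|\Pi_k(y-y')\|}{\|y\|+\|y'\|}\cdot\frac{\|(I-\Pi_k)(w-w')\|}{\|w\|+\|w'\|}\le\omega^2.$$

One factor is at most $\omega$, and both $U_k$ and $U_k^\perp$ have dimension at least $3J$. With $r=12n^{-3/2}$, Lemma 4.3 gives

$$\|\hat y-\hat y'\|\le r\quad\text{or}\quad\|\hat w-\hat w'\|\le r. \tag{4.5}$$

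If the directions $\hat y$ of these solutions have diameter at most $2r$, they share a positive coordinate by (B). Otherwise choose two solutions whose $\hat y$ are more than $2r$ apart. By (4.5), their $\hat w$ are within $r$. Every other solution has its $\hat y$ more than $r$ from one of the two, and hence its $\hat w$ within $r$ of that one's. So all the $\hat w$ lie within $2r$ of a single one, and (B) again applies. In either case there are at most $f(m-1)$ such solutions.

We conclude that

$$f(m)\le f(m-1)+E_m^2\,f(m-\lfloor m/7\rfloor)+2.$$

Let $m\ge2n^{4/5}$, and sum this inequality over the orders $l$ with $7m/8<l\le m$. For these orders $l-\lfloor l/7\rfloor\le7m/8$. Therefore

$$\log f(m)\le\log f(\lfloor7m/8\rfloor)+O\big(nm^{-1/4}+n^{3/4}\log n\big).$$

Iterate from $m=n$ until the order falls below $2n^{4/5}$, and then use $f(m)\le2^m$. The terms $nm^{-1/4}$ increase geometrically and sum to $O(n^{4/5})$. The other terms sum to $O(n^{3/4}\log^2n)$. Thus $\log f(n)=O(n^{4/5})$.

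Since $M$ is symmetric, $h(M)\le f(n)$. The remaining assertions follow from (2.3) and Proposition 4.2. ∎

The matrices (4.1) are very ill-conditioned. But any base smaller than 2 is already forced by matrices whose condition number does not grow with the order.

**Corollary 4.7.** *For every $b\in(1,2)$ there is a number $\kappa$ such that, for every sufficiently large $n$, some symmetric positive definite matrix of order $n$ and condition number at most $\kappa$ has $\tau(M)\ge b^n$.*

*Proof:* By Theorem 4.6, there is a symmetric positive definite $M_0$, of some order $n_0$, with $h(M_0)^{1/n_0}<2/b$. Let $M$ be the direct sum of $\lfloor n/n_0\rfloor$ copies of $M_0$ and an identity matrix of order less than $n_0$. Its condition number is bounded independently of $n$.

The system (2.1) separates over the blocks, so $h(M)\le2^{n_0}h(M_0)^{n/n_0}$. For large $n$ this is at most $(2/b)^n$. Now apply (2.3). ∎

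**Remark.** Two gaps remain. For P-matrices, Theorem 3.6 gives the minimum of $h$ exactly, but Corollary 3.7 locates the maximum of $\tau$ only within a factor $n/2$. For symmetric positive definite matrices, we do not know whether the minimum of $h$ is bounded by a polynomial in $n$. Neither gap affects the exponential rate: in both classes, the $n$-th root of the largest value of $\tau$ tends to 2.

## BIBLIOGRAPHY

[1] R. W. Cottle and J.-S. Pang, "On solving linear complementarity problems as linear programs," Tech. Report SOL 76-5, Department of Operations Research, Stanford University, March 1976.

[2] R. W. Cottle, J.-S. Pang and R. E. Stone, *The Linear Complementarity Problem*, Academic Press, Boston, 1992.

[3] D. E. Crabtree and E. V. Haynsworth, "An identity for the Schur complement of a matrix," Proc. Amer. Math. Soc. 22 (1969), 364–366.

[4] D. Dubey and S. K. Neogy, "On hidden Z-matrices and the linear complementarity problem," Linear Algebra Appl. 496 (2016), 81–100.

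[5] B. S. Kashin, "Diameters of some finite-dimensional sets and classes of smooth functions," Math. USSR Izvestija 11 (1977), 317–333.

[6] L. Klaus, "A strongly polynomial reduction for linear programs over grids," arXiv:1405.1827, 2014.

[7] M. Kojima, S. Mizuno and A. Yoshise, "A polynomial-time algorithm for a class of linear complementarity problems," Math. Programming 44 (1989), 1–26.

[8] O. L. Mangasarian, "Linear complementarity problems solvable by a single linear program," Math. Programming 10 (1976), 263–270.

[9] O. L. Mangasarian, "Characterization of linear complementarity problems as linear programs," Math. Programming Study 7 (1978), 74–87.

[10] W. D. Morris, Jr. and J. Lawrence, "Geometric properties of hidden Minkowski matrices," SIAM J. Matrix Anal. Appl. 10 (1989), 229–232.

[11] K. G. Murty, "On the number of solutions to the complementarity problem and spanning properties of complementary cones," Linear Algebra Appl. 5 (1972), 65–108.

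[12] J.-S. Pang, "Hidden Z-matrices with positive principal minors," Linear Algebra Appl. 23 (1979), 201–215.

[13] H. Samelson, R. M. Thrall and O. Wesler, "A partition theorem for Euclidean n-space," Proc. Amer. Math. Soc. 9 (1958), 805–807.

[14] S. J. Szarek, "Condition numbers of random matrices," J. Complexity 7 (1991), 131–149.
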